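\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Dl}{\Delta}
\newcommand{\sg}{\sigma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Smooth Recursive Estimation in I.I.D. Models:\\ Logarithmic Deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the accuracy lost by estimating the $m$-dimensional parameter of a smooth i.i.d.\ model recursively. The procedures store $m+k$ real numbers and change them by steps $t^{-1}\psi_t$, where the $\psi_t$ are arbitrary apart from bounds on them and on two derivatives. If the stored vector has a nondegenerate normal limit at the usual rate, then the quadratic risk in the information metric, averaged over a smooth prior, cannot be asymptotically better than $m/n+c_kn^{-2}\log n$. Here $c_k$ is the averaged sum of all but the $k$ largest eigenvalues of the statistical curvature. The constant is locally sharp, and normality need not be assumed when only the estimate is stored. For a scalar parameter such a recursion therefore wastes at least $(\gamma^2+o(1))\log n$ observations along a sequence of sample sizes, $\gamma^2$ being Efron's squared curvature, averaged over the prior.
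\end{abstract}

\section{Introduction}

Consider independent observations $X_1,X_2,\dots$ from a density $f(\theta,x)$ with score $l(\theta,x)$ and Fisher information $i(\theta)$, and let $\theta$ be real for the moment. The maximum likelihood estimator (MLE) solves $\sum_{t\le n}l(v,X_t)=0$, and in general the whole sample must be kept to compute it. Linearising this equation at the previous estimate suggests the rule
\begin{equation}\label{gen}
\hat\theta_n=\hat\theta_{n-1}+\Gamma_n^{-1}l(\hat\theta_{n-1},X_n),
\end{equation}
with $\Gamma_n$ the observed information. If the expected information is used instead, only the estimate has to be remembered:
\begin{equation}\label{scor}
\hat\theta_n=\hat\theta_{n-1}+\frac{l(\hat\theta_{n-1},X_n)}{n\,i(\hat\theta_{n-1})}.
\end{equation}
Sharia \cite{Sh1} starts from this derivation and develops a convergence theory in which the estimating function may change with time and $\Gamma_n$ may be random. Rates and asymptotic linearity are treated in \cite{Sh2,Sh3}.

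Many of these procedures are equivalent to the MLE to first order. First order theory therefore cannot tell what is given up by not keeping the sample, or what is worth storing besides the estimate. We answer both questions for smooth recursions in i.i.d.\ models.

Write the mean square error, multiplied by $i(\theta)$, as $1/n+D_n/n^2$. Then $D_n$ is the number of wasted observations, or the deficiency in the sense of Hodges and Lehmann \cite{HL}. For the MLE it is bounded under standard conditions. We average $D_n$ over a smooth prior, whose support can be arbitrarily small. For every recursion
$$
\hat\theta_n=\hat\theta_{n-1}+n^{-1}\psi_n(\hat\theta_{n-1},X_n)
$$
in which $\psi_n$ and two of its derivatives are dominated uniformly in $n$, the upper limit of $D_n/\log n$ is then at least the average of $\gamma^2$, where $\gamma$ is Efron's statistical curvature. A bias-corrected form of \eqref{scor} attains this bound on every compact interval around which its mean step points towards the true value. Without the correction its deficiency is in general of order $\log^2n$.

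For $\theta\in\R^m$ the squared curvature splits into eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Suppose that $k$ further numbers are stored, and that the stored vector has a nondegenerate normal limit at the rate $\sqrt n$. We show that the best coefficient of $n^{-2}\log n$ in the risk is, locally,
$$
\lambda_{k+1}+\lambda_{k+2}+\cdots .
$$
In linear regression with Gaussian design and errors this equals $m(m+1)-2k$. Thus every one of the $m(m+1)/2$ matrix entries kept by recursive least squares is needed for a bounded deficiency.

First order efficiency of recursive estimators goes back to Nevel'son and Khas'minskii \cite{NK} and Fabian \cite{Fab}; see also Amari \cite{Am2} and Zhou and Said \cite{ZS}. Upper bounds for the remainder are known for particular algorithms (see, e.g., Kersting \cite{Ker}, Gadat and Panloup \cite{GP}, and Li et al.\ \cite{Li}). For non-recursive estimators, the relation between curvature and a \emph{bounded} loss of information is the classical theory of Fisher, Rao \cite{Rao} and Efron \cite{Ef}. The idea of recovering that loss from the observed information, or from its components in the curvature directions, is also classical (Efron and Hinkley \cite{EH}, Amari \cite{Am1}), and our optimal procedure uses it. Kagan \cite{Kag}, the preprint \cite{OI} and Jenkinson Alvarez \cite{JA} prove qualitative limitations of specific updating rules or summaries. Lower bounds for machines with finitely many states concern a different restriction (see \cite{BOS,WWD}). We know of no earlier second order lower bound for a general class of recursions with real-valued states.

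Section 2 describes the model and the procedures. Section 3 contains the lower bounds and the procedure attaining them, and Section 4 gives examples. Three lemmas are proved in Appendix A.

\section{Basic model, notation and preliminaries}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with a positive density $f(\theta,x)$ with respect to a $\sigma$-finite measure $\mu$, where $\theta$ ranges over an open set $\Theta\subset\R^m$. Put $\cf_t=\sigma(X_1,\dots,X_t)$. Dots denote derivatives in the first argument, and $\one$ is an identity matrix. We write $|\cdot|$ for Euclidean and operator norms, $(\cdot,\cdot)_F$ and $|\cdot|_F$ for the Frobenius product and norm, and $\|\cdot\|_p$ for the norm of $L^p(P^\theta)$. The letter $C$ denotes constants.

A measurable function $M(x)\ge1$ is an \emph{envelope} if
$$
\int M^p(x)\sup_{\theta\in U}f(\theta,x)\,\mu(dx)<\infty
$$
for all $p$ and all compact $U\subset\Theta$. Throughout the paper we assume the following.
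\begin{description}
\item[(M)] Different values of $\theta$ give different distributions. The function $\log f$ is infinitely differentiable in $\theta$, and on each compact set each of its derivatives of positive order is bounded by an envelope. The Fisher information matrix $i(\theta)$ is nonsingular.
\end{description}
In particular, expectations of polynomials in these derivatives may be differentiated under the integral sign.

Let $l(\theta,x)$ be the score vector and put $\sg(\theta,x)=i^{-1}(\theta)l(\theta,x)$. Regress each entry of the Hessian $\dot l(\theta,X)$ on $1$ and the components of $l(\theta,X)$, under $P^\theta$. Denote the matrix of residuals by $H(\theta,X)$, and set
$$
K(\theta,x)=i^{-1/2}(\theta)H(\theta,x)i^{-1/2}(\theta).
$$
Let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\dots$ be the eigenvalues of the covariance operator of the random symmetric matrix $K(\theta,X)$ with respect to $(\cdot,\cdot)_F$. Let $r(\theta)\le m(m+1)/2$ be its rank, and define the continuous functions
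\begin{equation}\label{ck}
c_k(\theta)=\sum_{j>k}\lambda_j(\theta),\qquad k=0,1,\dots .
\end{equation}
For $m=1$, $c_0$ is Efron's $\gamma^2$ and $c_1=0$.

By a \emph{prior} we mean a continuously differentiable probability density $\pi$ with compact support in $\Theta$ and $\int|\dot\pi|^2/\pi<\infty$. Put $c_k(\pi)=\int c_k\pi\,d\theta$. For an estimator $\hat\theta_n$ with error $\Dl_n=\hat\theta_n-\theta$, define $D_n(\pi)$ by
\begin{equation}\label{D}
\int E_\theta\{\Dl_n^Ti(\theta)\Dl_n\}\,\pi(\theta)\,d\theta=\frac mn+\frac{D_n(\pi)}{n^2}.
\end{equation}
The number of wasted observations is $D_n(\pi)/m$. We also use the remainder of the linear expansion,
$$
\ve_n=n\Dl_n-\sum_{t=1}^n\sg(\theta,X_t),\qquad
R_n(\theta)=E_\theta\{\ve_n^Ti(\theta)\ve_n\},
$$
and its average $R_n(\pi)=\int R_n\pi\,d\theta$.

The quantities $D_n(\pi)$ and $R_n(\pi)$ are finite or infinite together. When they are finite,
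\begin{equation}\label{DR}
|D_n(\pi)-R_n(\pi)|\le C_\pi R_n(\pi)^{1/2}.
\end{equation}
To see this, let $l^{(n)}=\sum_{t\le n}l(\theta,X_t)$. Expanding the square gives
$$
D_n(\pi)=R_n(\pi)+2n\Big(\int E_\theta\{\Dl_n^Tl^{(n)}\}\pi\,d\theta-m\Big).
$$
Integrate by parts in $\theta$ for each fixed sample, as in the van Trees inequality \cite{GL}. The second term becomes $-2\int\dot\pi\,E_\theta\ve_n\,d\theta$. The Cauchy--Schwarz inequality justifies the use of Fubini's theorem and gives \eqref{DR}.

A \emph{procedure with $k$ auxiliary registers} is given by
\begin{equation}\label{rec}
S_t=S_{t-1}+\frac1t\psi_t(S_{t-1},X_t)\in\R^{m+k},\qquad \hat\theta_t=g_t(S_t),
\end{equation}
where $S_0$ is fixed and $\psi_t,g_t$ are measurable. None of these depends on $\theta$. The procedure is \emph{smooth on} an open set $O\subset\R^{m+k}$ if, for all large $t$, the functions $\psi_t$ and $g_t$ are twice continuously differentiable in $s\in O$ and satisfy there
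\begin{equation}\label{smooth}
\frac{|\psi_t(s,x)|}{1+|s|}+|\dot\psi_t(s,x)|+|\ddot\psi_t(s,x)|\le M(x),\qquad
\frac{|g_t(s)|}{1+|s|}+|\dot g_t(s)|+|\ddot g_t(s)|\le C
\end{equation}
for some envelope $M$. The dependence on $t$ and $x$ is otherwise unrestricted.

The procedure is \emph{regular} (for $\pi$) if it is smooth on some $O$ and, for $\pi$-almost every $\theta$, there is a point $s^*\in O$ such that $\sqrt t(S_t-s^*)$ converges in law to a normal distribution with nonsingular covariance. Outside $O$ the procedure may be truncated, projected or restarted in any measurable way.

\section{Main results}

\begin{Th}\label{low}
Let $\pi$ be a prior, and consider a procedure with $k$ auxiliary registers.
\begin{description}
\item[(a)] Suppose either that it is regular, or that $k=0$, $\hat\theta_t=S_t$ and it is smooth on a neighbourhood of the support of $\pi$. Then
$$
\limsup_{n\to\infty}\frac{D_n(\pi)}{\log n}\ge c_k(\pi).
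$$
If the upper limit is finite, the lower limit satisfies the same inequality.
\item[(b)] Suppose that it is smooth on $\R^{m+k}$ and that $S_t$ is bounded in probability for $\pi$-almost every $\theta$. Let $L$ be the supremum of $E_\theta M(X)$ over the support of $\pi$, with $M$ from \eqref{smooth}. Then
$$
\liminf_{n\to\infty}\frac{D_n(\pi)}{\log n}\ge\frac{c_k(\pi)}{3+4L}.
$$
\end{description}
\end{Th}

We next describe a procedure that attains (a). Let $U\subset U'\subset\Theta$ be closed balls with the same centre $\theta_0$ and different radii, such that
\begin{equation}\label{drift}
(v-\theta)^TE_\theta\sg(v,X)<0\qquad(\theta\in U,\ v\in U',\ v\ne\theta).
\end{equation}
This is the drift condition of \cite[Corollary 4.1]{Sh1} for the scoring recursion, restricted to the two balls. It always holds when $U'$ is small, because
\begin{equation}\label{local}
E_\theta\sg(v,X)=\theta-v+O(|\theta-v|^2).
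\end{equation}

Choose $m\times m$ matrices $N_1(v),\dots,N_k(v)$ and a vector $w(v,x)\in\R^k$, all infinitely differentiable in $v\in U'$. We require that $w$ and its derivatives be bounded by envelopes and that
\begin{equation}\label{w}
E_vw(v,X)=0,\qquad E_v\{w(v,X)l^T(v,X)\}=0.
\end{equation}
Put
$$
G(v,y)=i^{-1/2}(v)\sum_{j=1}^ky_jN_j(v)\,i^{1/2}(v),\qquad
\beta(v)=-\tfrac12E_v\big\{\sg\operatorname{tr}\big(i^{-1}(\dot l+ll^T)\big)\big\},
$$
where all functions in the last expectation are evaluated at $v$. Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ near $U$ and supported in the interior of $U'$. Let $\kappa:\R^k\to\R^k$ be smooth and compactly supported, with $\kappa(y)=y$ near $0$. Writing $v=\hat\theta_{t-1}$ and $y=y_{t-1}$, define $S_t=(\hat\theta_t,y_t)$ by
\begin{equation}\label{opt}
\begin{split}
\hat\theta_t&=v+\frac{\chi(v)}t\Big\{\big(\one+G(v,\kappa(y))\big)\sg(v,X_t)+\frac{\beta(v)}t\Big\}
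+\frac{1-\chi(v)}t(\theta_0-v),\\
y_t&=y+\frac1t\big\{\chi(v)w(v,X_t)-y\big\}.
\end{split}
\end{equation}
Apart from the cut-offs, this is \eqref{gen} with a random normalising matrix and a correction of order $t^{-2}$.

\begin{Th}\label{up}
Assume \eqref{drift} and \eqref{w}, and let $\sup|\kappa|$ be sufficiently small. Then \eqref{opt} is smooth on $\R^{m+k}$ and, for any initial value, uniformly in $\theta\in U$,
\begin{equation}\label{att}
R_n(\theta)^{1/2}=\big(c(\theta)\log n\big)^{1/2}+O(1),\qquad
c(\theta)=E_\theta\Big|K-\sum_{j=1}^kw_jN_j\Big|_F^2 .
\end{equation}
Moreover, $\sqrt t(\Dl_t,y_t)$ is asymptotically normal with block diagonal covariance, the blocks being $i^{-1}$ and $E_\theta ww^T$. If the term $\beta(v)/t$ is omitted from \eqref{opt}, then
$$
R_n(\theta)=\beta^T(\theta)i(\theta)\beta(\theta)\log^2n+O(\log^{3/2}n).
$$
\end{Th}

The best choice is to take orthonormal symmetric $N_j(v)$ spanning a leading $k$-dimensional eigenspace of the covariance of $K(v,X)$, and $w_j=(K,N_j)_F$. Then \eqref{w} holds and $c=c_k$. By \eqref{DR},
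$$
D_n(\pi)/\log n\to c_k(\pi)
$$
simultaneously for all priors supported in $U$. A smooth choice of this kind exists if $k=0$, if $k=m(m+1)/2$, or if $\lambda_k>\lambda_{k+1}$ on $U'$. In the last case the spectral projection is smooth, and over a ball its range has a smooth orthonormal frame.

\begin{cor}\label{cor}
Let $\theta_0\in\Theta$.
\begin{description}
\item[(i)] The infimum of $\limsup_nD_n(\pi)/\log n$ over regular procedures with at most $k$ auxiliary registers tends to $c_k(\theta_0)$ as the support of $\pi$ shrinks to $\theta_0$.
\item[(ii)] Let $r(\theta)=r$ be constant near $\theta_0$, and let $\pi$ be supported sufficiently near $\theta_0$. A procedure as in Theorem \ref{low}(b) with $D_n(\pi)=O(1)$ exists if and only if $k\ge r$.
\end{description}
\end{cor}

\noindent{\bf Proof.} The lower bounds follow from Theorem \ref{low} and the continuity of $c_k$. For the upper bounds use \eqref{opt} on a small ball, with $w_j=(K,N_j)_F$, and apply \eqref{DR}. In (i), let the $N_j$ be the first $\min(k,r(\theta_0))$ eigenvectors at $\theta_0$, kept constant in $v$. Then $E_\theta ww^T$ is nonsingular near $\theta_0$, and $c$ is continuous with $c(\theta_0)=c_k(\theta_0)$. In (ii), let $N_1,\dots,N_r$ be a smooth orthonormal frame of the range of the covariance operator, and leave any other registers idle. Then $c=0$. $\diamondsuit$

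\begin{rem}{\rm
The logarithm arises as follows. Let $m=1$ and $k=0$. The observation $X_t$ ought to contribute $l(\theta,X_t)$ to the final estimate. A recursion has to select a function of $X_t$ at time $t$, when $\theta$ is known only with variance $1/(ti)$. Later steps can rescale this function but, to the relevant order, cannot change its shape. The shape of $l(\theta,\cdot)$ varies with $\theta$ at a speed measured by $\gamma$. So a fraction $\gamma^2/t$ of the $t$-th observation is lost, and these fractions add up to $\gamma^2\log n$.}
\end{rem}

\begin{rem}{\rm
Some restriction on the updates is indispensable. If the sample space is standard Borel, a measurable recursion can write the whole sample into remote digits of $\hat\theta_t$ and so follow any estimator to within $2^{-t}$. Theorem \ref{low} makes no assertion about dependent observations, or about steps of larger order than $1/t$.}
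\end{rem}

Theorem \ref{low} will be deduced from a statement about arbitrary estimators. Let $M$ be an envelope. Let $\phi_t(x)=\phi_t(X_1,\dots,X_{t-1};x)\in\R^{m+k}$ be measurable, free of $\theta$, and bounded in $x$ on each set $\{M\le\tau\}$. Fix $a\in(0,1)$ and an infinite set $\mathcal N$ of sample sizes, and consider the following condition at a point $\theta$.
\begin{description}
\item[(L)] For $n\in\mathcal N$ and $n^a\le t\le n$,
$$
E_\theta\{n\hat\theta_n\mid\cf_t\}=A_{t,n}\phi_t(X_t)+b_{t,n}+\rho_{t,n},
$$
where $A_{t,n}$ and $b_{t,n}$ are $\cf_{t-1}$-measurable and may depend on $\theta$. For every $\tau$,
$$
t\,E_\theta\big\{|\rho_{t,n}|^2\,1_{\{M(X_t)\le\tau\}}\mid\cf_{t-1}\big\}\to0
$$
in probability as $n\to\infty$ in $\mathcal N$, uniformly in these $t$.
\end{description}

\begin{Th}\label{genth}
If (L) holds for $\pi$-almost every $\theta$, then
$$
\liminf_{n\in\mathcal N}\frac{R_n(\pi)}{\log n}\ge(1-a)\,c_k(\pi).
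$$
\end{Th}

\noindent{\bf Proof.} Enlarging $M$ preserves (L). So we may assume that $M$ bounds the first three derivatives of $\log f$ near the support of $\pi$. Put
\begin{equation}\label{e}
e_t(\theta)=\inf_{A,b}\int_{\{M\le\tau\}}\big|i^{-1/2}(\theta)l(\theta,x)-A\phi_t(x)-b\big|^2f(\theta,x)\,\mu(dx).
\end{equation}
The martingale differences of $i^{1/2}\ve_n$ are
$$
d_{t,n}=i^{1/2}\big(E_\theta\{n\hat\theta_n\mid\cf_t\}-E_\theta\{n\hat\theta_n\mid\cf_{t-1}\}\big)-i^{-1/2}l(\theta,X_t),
$$
and $R_n(\theta)\ge\sum_tE_\theta|d_{t,n}|^2$. By (L) and the triangle inequality on $\{M\le\tau\}$,
$$
t\,E_\theta\{|d_{t,n}|^2\mid\cf_{t-1}\}\ge\big(\sqrt{te_t(\theta)}-\eta_{t,n}\big)_+^2,
$$
where $\eta_{t,n}\ge0$ tends to $0$ in probability, uniformly in $n^a\le t\le n$. For $x,\eta\ge0$ we have
$$
(\sqrt x-\eta)_+^2\ge\min(x,\tau)-2\sqrt\tau\min(\eta,\sqrt\tau).
$$
Hence, for $\pi$-almost every $\theta$,
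$$
\max_{n^a\le t\le n}\Big(E_\theta\min(te_t(\theta),\tau)-tE_\theta|d_{t,n}|^2\Big)_+\to0 .
$$
This maximum is at most $\tau$, so its $\pi$-integral also tends to zero. Divide by $t$ and sum over $n^a\le t\le n$ to obtain
$$
\liminf_{n\in\mathcal N}\frac{R_n(\pi)}{\log n}\ge(1-a)\liminf_{t\to\infty}\int E_\theta\min(te_t(\theta),\tau)\,\pi(\theta)\,d\theta .
$$
Now let $\tau\to\infty$ and apply Lemma A1. $\diamondsuit$

\medskip
\noindent{\bf Proof of Theorem \ref{low}.} By \eqref{DR} we may replace $D_n(\pi)$ by $R_n(\pi)$ and disregard those $n$ for which it is infinite. For large $t$ take
\begin{equation}\label{phi}
\phi_t(x)=\psi_t(S_{t-1},x)\,1_{\{S_{t-1}\in O\}},
\end{equation}
and put $\phi_t=0$ for the remaining $t$.

\emph{Part (b).} Let $S_u^{t,s}$, $u\ge t$, be the recursion started from $s$ at time $t$. Along this path, let $Y(q,u)$ be the derivative of the state at time $q$ with respect to the state at time $u$. It is the ordered product of the matrices $\one+\nu^{-1}\dot\psi_\nu$ over $u<\nu\le q$. Put $T(s)=ng_n(S_n^{t,s})$. The chain rule gives
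\begin{equation}\label{chain}
\begin{split}
\ddot T(s)={}&n\ddot g_n[Y(n,t),Y(n,t)]\\
&+\sum_{u=t+1}^n\frac nu\,\dot g_n\,Y(n,u)\,\ddot\psi_u[Y(u-1,t),Y(u-1,t)].
\end{split}
\end{equation}
Let $J=\prod_{t<u\le n}(1+M(X_u)/u)$. For every integer $p$ we have $E_\theta(1+M/u)^p\le1+pL/u+C_pu^{-2}$, so by independence
\begin{equation}\label{J}
\|J\|_p\le C_p(n/t)^L.
\end{equation}
Since $|\ddot T(s)|\le CnJ^2(1+\sum_uM(X_u)/u)$, it follows that
\begin{equation}\label{crude}
\big\|\sup_s|\ddot T(s)|\big\|_2\le Cn(n/t)^{2L}\log n.
\end{equation}
Now $E_\theta\{n\hat\theta_n\mid\cf_t\}=h(S_t)$, where $h(s)=E_\theta T(s)$. Expand $h$ to first order at $S_{t-1}$. This gives the representation in (L), and on $\{M(X_t)\le\tau\}$,
$$
\sqrt t\,|\rho_{t,n}|\le C\tau^2(1+|S_{t-1}|)^2\,n^{1+2L}\,t^{-3/2-2L}\log n.
$$
So (L) holds whenever $a>(2+4L)/(3+4L)$, and Theorem \ref{genth} proves (b).

\emph{Part (a).} We may assume that $R_n(\pi)=O(\log n)$, and have to bound the lower limit.

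We first show that the second alternative then implies regularity. For $n_j=\lfloor j^{3/2}\rfloor$ the series $\sum_jR_{n_j}(\pi)/n_j$ converges. Hence $R_{n_j}(\theta)=o(n_j)$ for $\pi$-almost every $\theta$, and $\sqrt{n_j}\Dl_{n_j}$ converges in law to $N(0,i^{-1}(\theta))$. As long as the estimate stays in a small ball around $\theta$, its total movement between the times $n_j$ and $n_{j+1}$ is at most $C\sum M(X_u)/u=O_P(n_j^{-2/3})$. So it stays in that ball with probability tending to one, and the whole sequence $\sqrt n\Dl_n$ has the same limit.

Consider now a regular procedure. Choose sample sizes along which the lower limit is attained, each at least twice the previous one. By inserting successive doublings, enlarge this sequence to a sequence $t_j$ with $2\le t_{j+1}/t_j\le4$. Then $\sum_jj^{-3}R_{t_j}(\pi)<\infty$, so that $R_{t_j}(\theta)=O(j^3)$ for $\pi$-almost every $\theta$. By Lemma A2, (L) holds with $\mathcal N=\{t_j\}$ for every $a\in(0,1)$. Apply Theorem \ref{genth} and let $a\to0$. $\diamondsuit$

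\medskip
\noindent{\bf Proof of Theorem \ref{up}.} By construction, the update functions grow at most linearly in $(v,y)$, and their derivatives of orders one to three are bounded by an envelope. In particular the procedure is smooth.

All bounds below are uniform in $\theta\in U$. Write $\sg_t=\sg(\theta,X_t)$, and define $\dot\sg_t,w_t,H_t,K_t$ in the same way. A bar denotes the mean of the first $t$ terms, and $G(y)=G(\theta,y)$. By Lemma A3, for every $p$,
\begin{equation}\label{mom}
\|\Dl_t\|_p+\|y_t\|_p=O(t^{-1/2}),\qquad
\|\Dl_t-\bar\sg_t\|_p+\|y_t-\bar w_t\|_p=O(t^{-1}\log t).
\end{equation}
The asymptotic normality follows from \eqref{mom}.

Define an $\R^m$-valued bilinear map by $Q(\xi,\eta)=E_\theta\{(l^T\xi)\,\dot\sg\eta\}$. Differentiating the identities $E_v\{\sg\,l^T\xi\}=\xi$ and $E_v\dot\sg=-\one$ in $v$, we find
\begin{equation}\label{Q}
Q(\xi,\eta)=-E_\theta\{\sg\;\xi^T(\dot l+ll^T)\eta\},\qquad E_\theta\ddot\sg=-Q.
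\end{equation}
Thus $Q$ is symmetric and $\beta(\theta)=\frac12E_\theta Q(\sg_t,\sg_t)$. The entries of $\one+\dot\sg-i^{-1}H$ are linear functions of $l$, while $H$ is orthogonal to $l$. Therefore
\begin{equation}\label{split}
(\one+\dot\sg_t)\eta=i^{-1}H_t\eta+Q(\sg_t,\eta).
\end{equation}

Write $\simeq$ for equality up to a martingale difference of $L^2$-norm $O(t^{-1}\log t)$ plus a term of $L^2$-norm $O(t^{-3/2}\log t)$. The partial sums of such errors are bounded in $L^2$. We have
$$
\ve_t-\ve_{t-1}=\Dl_{t-1}+t(\hat\theta_t-\hat\theta_{t-1})-\sg_t .
$$
Expand \eqref{opt} to second order at $(v,y)=(\theta,0)$. In the quadratic terms the coefficients may be replaced by their expectations, the error being a martingale difference of order $1/t$. Using \eqref{mom}--\eqref{split}, we get for $t\ge2$
\begin{equation}\label{exp}
\begin{split}
\ve_t-\ve_{t-1}\simeq{}& i^{-1}H_t\bar\sg_{t-1}+G(\bar w_{t-1})(\sg_t-\bar\sg_{t-1})\\
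&+Q(\sg_t,\bar\sg_{t-1})-\tfrac12Q(\bar\sg_{t-1},\bar\sg_{t-1})+\beta(\theta)/t .
\end{split}
\end{equation}

For a bilinear map $F$ and any sequences $\xi_t,\eta_t$, the increment of $tF(\bar\xi_t,\bar\eta_t)$ at time $t$ is exactly
$$
F(\xi_t,\bar\eta_{t-1})+F(\bar\xi_{t-1},\eta_t)-F(\bar\xi_{t-1},\bar\eta_{t-1})
+t^{-1}F(\xi_t-\bar\xi_{t-1},\eta_t-\bar\eta_{t-1}).
$$
For centred i.i.d.\ pairs with all moments, the last term is $\simeq t^{-1}E_\theta F(\xi_t,\eta_t)$. Consequently the second line of \eqref{exp} is $\simeq$ the increment of $\frac t2Q(\bar\sg_t,\bar\sg_t)$. Also, by \eqref{w}, the increment of $tG(\bar w_t)\bar\sg_t$ is
$$
\simeq G(w_t)\bar\sg_{t-1}+G(\bar w_{t-1})(\sg_t-\bar\sg_{t-1}).
$$
Both $tQ(\bar\sg_t,\bar\sg_t)$ and $tG(\bar w_t)\bar\sg_t$ are bounded in $L^2$. Summing \eqref{exp} therefore gives, up to a term bounded in $L^2$,
$$
i^{1/2}\ve_n=\sum_{t=2}^n\Big(K_t-\sum_jw_j(\theta,X_t)N_j(\theta)\Big)\,i^{1/2}\bar\sg_{t-1}.
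$$
The right-hand side is a martingale. The vector $i^{1/2}\bar\sg_{t-1}$ is independent of $X_t$ and has covariance $\one/(t-1)$. So the second moment of the martingale is $c(\theta)\sum_{t<n}1/t$, which proves \eqref{att}.

If $\beta(v)/t$ is omitted, Lemma A3 still applies. The same calculation then adds $-\beta(\theta)\log n+O(1)$ to $\ve_n$, and the last assertion follows. $\diamondsuit$

\section{Special models and examples}

\subsection{Student location}

Let $X=\theta+\xi$, where $\xi$ has the Student distribution with $\alpha$ degrees of freedom. The score is $\varphi(x-\theta)$ with $\varphi(z)=(\alpha+1)z/(\alpha+z^2)$. By \cite[Lemma A2]{Sh1}, $uE\varphi(\xi-u)<0$ for $u\ne0$, so \eqref{drift} holds on all intervals. By symmetry, $\beta=0$ and $K=1-\varphi'(\xi)/i$.

The variable $B=\alpha/(\alpha+\xi^2)$ has the beta distribution with parameters $\alpha/2$ and $1/2$, and $\varphi'(\xi)=(1+1/\alpha)B(2B-1)$. Its moments give $i=(\alpha+1)/(\alpha+3)$ and Efron's value \cite{Ef}
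$$
\gamma^2=\frac{6(3\alpha^2+18\alpha+19)}{\alpha(\alpha+1)(\alpha+5)(\alpha+7)}.
$$
For the Cauchy distribution, the best smooth recursion storing only the estimate thus wastes $(\frac52+o(1))\log n$ observations, for every prior. One auxiliary register makes the loss bounded.

\subsection{The effect of the parametrisation}

Let $X$ be Poisson with mean $e^\theta$. Then $\sg(v,x)=xe^{-v}-1$, condition \eqref{drift} holds on all intervals, $K=0$ and $\beta(v)=-e^{-v}/2$. With the cut-off of \eqref{opt}, the uncorrected recursion \eqref{scor} has $R_n(\theta)\sim\frac14e^{-\theta}\log^2n$. The corrected recursion has bounded $R_n(\theta)$.

\subsection{Least squares}

Let $X=(Z,V)$ and $V=\theta^TZ+\xi$, where $Z\sim N(0,\one)$ in $\R^m$ and $\xi\sim N(0,1)$ are independent. Here $i=\one$, $E_\theta\sg(v,X)=\theta-v$, $\beta=0$ and $K=\one-ZZ^T$. For symmetric $N$ the variance of $(K,N)_F$ is $2|N|_F^2$. All $m(m+1)/2$ eigenvalues are therefore equal to $2$, and any constant orthonormal symmetric $N_j$ are optimal.

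It follows that, for every prior and every $k\le m(m+1)/2$, the optimal risk of a regular procedure is
$$
\frac mn+\big(m(m+1)-2k+o(1)\big)\frac{\log n}{n^2}.
$$
In particular, a regular method with $O(m)$ registers, such as one with a diagonal normalising matrix, removes only a fraction $O(1/m)$ of the logarithmic term.

The case $k=0$ can be checked directly. For the recursion $\hat\theta_t=\hat\theta_{t-1}+t^{-1}Z_t(V_t-\hat\theta_{t-1}^TZ_t)$, the risks $a_t=E_\theta|\Dl_t|^2$ satisfy
$$
t^2a_t=\big((t-1)^2+m+1\big)a_{t-1}+m .
$$
Hence $n^2a_n-mn=(m+1)\sum_{t<n}a_t\sim m(m+1)\log n$.

\subsection{Conditional and observed information}

In the last model let $m=1$, and let $\xi$ be a Student variable with $\varphi$, $i$ and $\gamma$ as in Section 4.1. This is the analogue, with independent regressors, of the autoregression in \cite[Section 4.4]{Sh1}. Condition \eqref{drift} again holds on all intervals. We have $K=1-Z^2\varphi'(\xi)/i$, so that $c_0=2+3\gamma^2$.

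The normalising sequence used in \cite{Sh1} is the conditional information, here $i\sum_{s\le t}Z_s^2$. Its linearised form is \eqref{opt} with $w=1-Z^2$ and $N_1=1$. By Theorem \ref{up} it leaves a deficiency of $(3\gamma^2+o(1))\log n$. If the same register is used for $w=K$, that is, for the observed information, the deficiency is bounded.

\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{equation}{0}

We use two standard results from van der Vaart \cite{vdV}.

The first is the Bernstein--von Mises theorem (Theorem 10.1 there). If $\pi(\theta_0)>0$, then under $P^{\theta_0}$ the posterior law of $\sqrt t(\theta-\theta_0)$ given $\cf_{t-1}$ is within $o_P(1)$ in total variation of $N(\eta_t,i^{-1}(\theta_0))$, for some $\eta_t=O_P(1)$. The differentiability required by that theorem follows from (M). The required uniformly consistent tests exist because the model is identifiable and continuous in total variation on the compact support of $\pi$.

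The second is Anderson's lemma (Lemma 8.5 there). If $Z$ is centred normal and $F\ge0$ has convex symmetric sublevel sets, then $EF(Z+z)\ge EF(Z)$ for all $z$.

\medskip
\noindent{\bf Lemma A1} {\it Let $M$ bound the first three derivatives of $\log f$ near the support of $\pi$. Then the variables \eqref{e} satisfy}
$$
\lim_{\tau\to\infty}\liminf_{t\to\infty}\int E_\theta\min(te_t(\theta),\tau)\,\pi(\theta)\,d\theta\ge c_k(\pi).
$$

\noindent{\bf Proof.} Let $I_t$ be the posterior mean of $\min(te_t(\theta),\tau)$ given $\cf_{t-1}$. The integral in the statement equals $\int E_{\theta_0}I_t\,\pi(\theta_0)\,d\theta_0$ and increases with $\tau$. By Fatou's lemma, it suffices to show that
$$
\lim_{\tau\to\infty}\liminf_{t\to\infty}E_{\theta_0}I_t\ge c_k(\theta_0)
$$
whenever $\pi(\theta_0)>0$. A linear change of parameter affects neither $e_t$ nor $c_k$, so assume that $i(\theta_0)=\one$.

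Let $\mathcal H$ be the $L^2$-space of the measure $1_{\{M\le\tau\}}f(\theta_0,\cdot)\,d\mu$, taken modulo constants. Write $\|\cdot\|$ for the norms of $\mathcal H$ and $\mathcal H^m$. For large $\tau$, the components of $l=l(\theta_0,\cdot)$ span a subspace $\mathcal T\subset\mathcal H$ of dimension $m$. Let $H^\tau_{bc}$ be the component of the entry $\dot l_{bc}$ orthogonal to $\mathcal T$. Let $\lambda_j^\tau$ be the ordered eigenvalues of the Gram matrix of the $H^\tau_{bc}$, and put $c_k^\tau=\sum_{j>k}\lambda_j^\tau$. By dominated convergence, $c_k^\tau\to c_k(\theta_0)$ as $\tau\to\infty$.

Let $\Pi$ be the orthogonal projection onto the span of the components of $\phi_t$, and let $\Pi^\perp=\one-\Pi$. The projection $\Pi$ has rank at most $m+k$. It is determined by the past observations, so it is fixed in the posterior integral.

Put $\theta=\theta_0+h/\sqrt t$. Uniformly for $M(x)\le\tau$ and bounded $h$,
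$$
\frac{f(\theta,x)}{f(\theta_0,x)}=1+o(1),\qquad l(\theta,x)=l(\theta_0,x)+\frac{\dot l(\theta_0,x)h}{\sqrt t}+O(1/t).
$$
Hence, uniformly in $\Pi$ and in bounded $h$,
$$
\min(te_t(\theta),\tau)\ge\min\big(\|\Pi^\perp(\sqrt t\,l+\dot lh)\|^2,\tau\big)-o(1).
$$
The Bernstein--von Mises theorem now gives
\begin{equation}\label{It}
I_t\ge E_Z\min\big(\|\Pi^\perp(\sqrt t\,l+\dot l\eta_t+\dot lZ)\|^2,\tau\big)-o_P(1),
\end{equation}
where $E_Z$ integrates over $Z\sim N(0,\one)$ only.

On the event $\|\Pi^\perp l\|>t^{-1/4}$, the right-hand side of \eqref{It} is $\tau-o_P(1)$. Suppose now that $\|\Pi^\perp l\|\le t^{-1/4}$. Project the vector in \eqref{It} onto the range of the map $h\mapsto\Pi^\perp\dot lh$ and apply Anderson's lemma. The expectation in \eqref{It} is then at least
$$
E_Z\min(\|\Pi^\perp\dot lZ\|^2,\tau)\ge\sum_{b,c}\|\Pi^\perp\dot l_{bc}\|^2-E_Z(C|Z|^2-\tau)_+,
$$
where $C=E_{\theta_0}|\dot l|_F^2$.

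On the event under consideration $\Pi^\perp$ is $o(1)$ on $\mathcal T$. The sum therefore equals $\sum\|\Pi^\perp H^\tau_{bc}\|^2+o(1)$. Let $u_j\perp\mathcal T$ be orthonormal eigenvectors of the operator $\sum H^\tau_{bc}\otimes H^\tau_{bc}$ belonging to its nonzero eigenvalues $\lambda^\tau_j$. Then
$$
\sum_{b,c}\|\Pi^\perp H^\tau_{bc}\|^2=\sum_j\lambda_j^\tau\big(1-\|\Pi u_j\|^2\big).
$$
The trace of $\Pi$ is at most $m+k$, and an orthonormal basis of $\mathcal T$ contributes $m-o(1)$ to it. So the numbers $\|\Pi u_j\|^2\in[0,1]$ add up to at most $k+o(1)$, and the last display is at least $c_k^\tau-o(1)$.

Since $I_t\ge0$, the two cases together yield
$$
\liminf_{t\to\infty}E_{\theta_0}I_t\ge\min\big(\tau,\;c_k^\tau-E_Z(C|Z|^2-\tau)_+\big).
$$
It remains to let $\tau\to\infty$. $\diamondsuit$

\medskip
The next lemma shows that a regular procedure with small deficiency is automatically stable enough for (L) to hold with any $a$.

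\medskip
\noindent{\bf Lemma A2} {\it Let the procedure be smooth on $O$. Fix $\theta$, and suppose that $\sqrt t(S_t-s^*)$ has a nondegenerate normal limit for some $s^*\in O$. Let $t_j$ be integers with $2\le t_{j+1}/t_j\le4$ and $R_{t_j}(\theta)=O(j^3)$. Then (L) holds at $\theta$ for the functions \eqref{phi}, for $\mathcal N=\{t_j\}$ and for every $a\in(0,1)$.}

\medskip
\noindent{\bf Proof.} After a linear change of the registers, the limiting covariance is $\one$. Multiply $\psi_t$ and $g_t$ by a smooth function of $s$ that has compact support in $O$ and equals $1$ on a ball $O'$ centred at $s^*$. The modified functions satisfy \eqref{smooth} on the whole space, with a larger envelope which we also call $M$ in Steps 1--3.

In this proof $\psi_t$, $g_t$, $S_u^{t,s}$, $Y$ and $T$ refer to the modified recursion, while $S_t$ and $\hat\theta_t$ refer to the original one. When started from the same point, the two agree until they leave $O'$. All times are assumed large.

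\smallskip
\emph{Step 1. Linearisation for $t\le u\le4t$.} Put $\omega=|s-s^*|+t^{-1/2}$, and define the mean path by
$$
\bar s_t=s^*,\qquad\bar s_u=\bar s_{u-1}+u^{-1}E_\theta\psi_u(\bar s_{u-1},X).
$$
The increment of $S_u^{t,s}-\bar s_u$ has two parts. One is bounded by $u^{-1}M(X_u)|S_{u-1}^{t,s}-\bar s_{u-1}|$. The other is the centred value of $u^{-1}\psi_u(\bar s_{u-1},X_u)$, and these terms are independent. The inequalities of Gronwall and Burkholder, together with \eqref{J}, give
\begin{equation}\label{gron}
\Big\|\max_{t\le u\le4t}|S_u^{t,s}-\bar s_u|\Big\|_p\le C_p\,\omega .
\end{equation}

We claim that $\max_u|\bar s_u-s^*|=O(t^{-1/2})$. Given $\Lambda$, suppose that $u\le4t$ is the first time at which $|\bar s_u-s^*|>\Lambda t^{-1/2}$. The steps of $\bar s$ are $O(1/t)$. So by \eqref{gron} with $s=S_t$, the two recursions agree up to time $u$ with probability tending to one. On that event
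$$
\Lambda<\sqrt t\,|S_u-s^*|+\sqrt t\,|S_u^{t,S_t}-\bar s_u|.
$$
Both terms on the right are bounded in probability, uniformly in $t\le u\le4t$. For a sufficiently large $\Lambda$ and all large $t$ this is a contradiction, which proves the claim. Hence $\|S_u^{t,s}-s^*\|_p\le C_p\omega$.

Let $B_u=E_\theta\dot\psi_u(s^*,X)$, and let $\Phi(q,u)$ be the ordered product of $\one+B_\nu/\nu$ over $u<\nu\le q$. It is bounded for $q\le4u$. By variation of constants,
$$
Y(u,t)-\Phi(u,t)=\sum_{t<\nu\le u}\frac1\nu\,\Phi(u,\nu)\big\{\dot\psi_\nu(S^{t,s}_{\nu-1},X_\nu)-B_\nu\big\}Y(\nu-1,t).
$$
The expression in braces is the centred matrix $\dot\psi_\nu(s^*,X_\nu)-B_\nu$ plus a term bounded by $M(X_\nu)|S^{t,s}_{\nu-1}-s^*|$. The inequalities of Burkholder and H\"older give
\begin{equation}\label{lin1}
\|Y(u,t)-\Phi(u,t)\|_p\le C_p\,\omega .
\end{equation}
Integrating along the segment from $s^*$ to $s$, we obtain
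\begin{equation}\label{lin2}
\big\|S_u^{t,s}-S_u^{t,s^*}-\Phi(u,t)(s-s^*)\big\|_p\le C_p\,\omega^2 .
\end{equation}
Here $S_u^{t,s^*}$ is independent of $\cf_t$ and lies within $C_pt^{-1/2}$ of $s^*$ in $L^p$.

\smallskip
\emph{Step 2. Two properties of $\Phi$.} Put $\Phi_j=\Phi(t_{j+1},t_j)$, $\Psi_j=(t_{j+1}/t_j)^{1/2}\Phi_j$ and $F_j=t_j\dot g_{t_j}(s^*)$. We claim that
\begin{equation}\label{two}
\limsup_{j\to\infty}|\Psi_j|\le1,\qquad |F_{j+1}\Phi_j-F_j|=O\big(j^2\sqrt{t_j}\big).
\end{equation}
Let $Z_j=\sqrt{t_j}(S_{t_j}-s^*)$. On $[t_j,t_{j+1}]$ the two recursions agree with probability tending to one. By \eqref{lin2},
\begin{equation}\label{Z}
Z_{j+1}=\Psi_jZ_j+\zeta_j+O_P(t_j^{-1/2}),
\end{equation}
with $\zeta_j$ independent of $Z_j$. Comparing the moduli of characteristic functions, we get
$$
e^{-|x|^2/2}\le e^{-|\Psi_j^Tx|^2/2}+o(1)
$$
uniformly in $|x|=1$. This is the first claim.

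For the second, note that $\ve_{t_j}=O_P(j^2)$. Thus $t_{j+1}\hat\theta_{t_{j+1}}-t_j\hat\theta_{t_j}$ differs by $O_P(j^2)$ from a variable independent of $\cf_{t_j}$. On the other hand, expanding $g_{t_j}$ and $g_{t_{j+1}}$ at $s^*$ and using \eqref{Z} shows that it equals
$$
W_jZ_j+\zeta_j'+O_P(1),\qquad W_j=t_j^{-1/2}(F_{j+1}\Phi_j-F_j),
$$
with $\zeta_j'$ a function of the observations after $t_j$. Therefore $W_jZ_j+\zeta_j''=O_P(j^2)$, where $\zeta_j''$ is independent of $Z_j$.

Suppose that $|W_j|/j^2\to\infty$ along a subsequence. Then $(W_jZ_j+\zeta_j'')/|W_j|\to0$ in probability, so the modulus of the characteristic function of $W_jZ_j/|W_j|$ tends to $1$ everywhere. This contradicts the nondegenerate normal limit of $Z_j$, and \eqref{two} follows.

\smallskip
\emph{Step 3. The second derivative of $T$.} Let $\delta=a/10$, $n\in\mathcal N$, $n^a\le t\le n$ and
\begin{equation}\label{ball}
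|s-s^*|\le n^\delta t^{-1/2}.
\end{equation}
All bounds in this step are uniform in such $t$ and $s$. Write $z_u=S_u^{t,s}-s^*$ and $\omega_u=|z_u|+u^{-1/2}$. Let $\Omega$ be the event that $M(X_u)\le n^\delta$ for $t<u\le n$ and that, for all $t\le u\le q\le\min(4u,n)$,
$$
|z_q-\Phi(q,u)z_u|\le n^\delta(u^{-1/2}+\omega_u^2),\qquad |Y(q,u)-\Phi(q,u)|\le n^\delta\omega_u .
$$
Apply \eqref{lin1} and \eqref{lin2} conditionally on $\cf_u$, then Markov's inequality and a union bound. This gives $P^\theta(\Omega^c)=O(n^{-p})$ for every $p$. We now argue on $\Omega$, for large $n$.

For $t\le t_j\le n$ put $x_j=\sqrt{t_j}|z_{t_j}|$. The first of these numbers is $O(n^\delta)$. As long as $x_j\le n^{2\delta}$, we have $\sqrt{t_j}\,\omega_{t_j}^2\le4n^{4\delta-a/2}\le1$, and so
$$
x_{j+1}\le|\Psi_j|x_j+4n^\delta .
$$
There are at most $\log_2n$ such steps. By \eqref{two}, any product of the corresponding factors $|\Psi_j|$ is at most $n^{o(1)}$. Induction gives $x_j\le n^{\delta+o(1)}$ throughout, and hence
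$$
\omega_u\le n^{2\delta}u^{-1/2}\qquad(t\le u\le n).
$$
In particular the path stays in $O'$. Also $|Y(q,u)-\Phi(q,u)|\le n^{3\delta}u^{-1/2}=o(1)$ for $q\le4u$. Multiplying over the intervals $[t_j,t_{j+1}]$ and at most two incomplete intervals, we get
\begin{equation}\label{Y}
|Y(q,u)|\le n^{o(1)}(u/q)^{1/2}\qquad(t\le u\le q\le n).
\end{equation}

The estimator itself forgets faster than \eqref{Y} indicates. For $u\le t_j<n$, the second part of \eqref{two} and \eqref{Y} give
$$
\big|F_{j+1}Y(t_{j+1},u)-F_jY(t_j,u)\big|
\le\big|F_{j+1}Y(t_{j+1},t_j)-F_j\big|\,|Y(t_j,u)|\le n^{3\delta+o(1)}\sqrt u .
$$
For the first $t_j\ge u$ we have $|F_jY(t_j,u)|\le Cu$. Sum over $j$ and use $\sqrt u\ge n^{5\delta}$ to obtain $|n\dot g_n(s^*)Y(n,u)|\le Cu$. Replacing $s^*$ by $S_n^{t,s}$ changes this by at most $Cn\omega_n|Y(n,u)|\le n^{2\delta+o(1)}\sqrt u$. Thus
\begin{equation}\label{forget}
\big|n\,\dot g_n(S_n^{t,s})\,Y(n,u)\big|\le Cu .
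\end{equation}
Inserting \eqref{Y} and \eqref{forget} into \eqref{chain}, we find that on $\Omega$
$$
|\ddot T(s)|\le n^{o(1)}t+n^{\delta+o(1)}\sum_{t<u\le n}\frac tu\le t\,n^{2\delta}.
$$
On $\Omega^c$ use \eqref{crude} and the Cauchy--Schwarz inequality. It follows that $h(s)=E_\theta T(s)$ satisfies $|\ddot h(s)|\le2tn^{2\delta}$ on the ball \eqref{ball}.

\smallskip
\emph{Step 4. Verification of (L).} Suppose that $S_t$ lies in the ball \eqref{ball}. Then $n\hat\theta_n=T(S_t)$ outside an event of conditional probability $O(n^{-p})$. Moreover $|T|\le Cn$, and $E_\theta|\hat\theta_n|^2$ is bounded for $n\in\mathcal N$. By the conditional Cauchy--Schwarz inequality,
$$
E_\theta\Big[\big|E_\theta\{n\hat\theta_n\mid\cf_t\}-h(S_t)\big|^2\,1_{\{|S_t-s^*|\le n^\delta t^{-1/2}\}}\Big]=O(n^{2-p})
$$
for every $p$.

The event $|S_{t-1}-s^*|\le\frac12n^\delta t^{-1/2}$ belongs to $\cf_{t-1}$ and has probability tending to one, uniformly in $t$. On this event, if $M(X_t)\le\tau$, then $|S_t-S_{t-1}|\le C\tau/t$, and the segment joining these points lies in the ball \eqref{ball}. Take $A_{t,n}=\dot h(S_{t-1})/t$ and $b_{t,n}=h(S_{t-1})$. By Step 3 the Taylor remainder is at most $C\tau^2n^{2\delta}/t$. Since $t(n^{2\delta}/t)^2\le n^{4\delta-a}\to0$, condition (L) holds. $\diamondsuit$

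\medskip
\noindent{\bf Lemma A3} {\it Under the conditions of Theorem \ref{up}, the bounds \eqref{mom} hold uniformly in $\theta\in U$, with or without the term $\beta(v)/t$ in \eqref{opt}.}

\medskip
\noindent{\bf Proof.} By \eqref{drift}, \eqref{local} and compactness, there is $c_*>0$ such that $(v-\theta)^TE_\theta\sg(v,X)\le-c_*|v-\theta|^2$ for $\theta\in U$ and $v\in U'$. If $\sup|\kappa|$ is small, such an inequality remains true after inserting the factor $\one+G(v,\kappa(y))$. Where $\chi(v)<1$, the distance $|v-\theta_0|$ exceeds the radius of $U$ by a fixed amount, so the vector $\theta_0-v$ satisfies an inequality of the same kind.

Hence, for some $c\in(0,1/2)$ and some envelope $M$, the step $\xi_t=t(\hat\theta_t-\hat\theta_{t-1})$ obeys
$$
\Dl_{t-1}^TE_\theta\{\xi_t\mid\cf_{t-1}\}\le-2c|\Dl_{t-1}|^2+\frac{C|\Dl_{t-1}|}t,\qquad
|\xi_t|\le M(X_t)(1+|\Dl_{t-1}|).
$$
For even $p$, expansion of $|\Dl_{t-1}+\xi_t/t|^p$ gives
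$$
E_\theta|\Dl_t|^p\le\Big(1-\frac{2cp}t+\frac C{t^2}\Big)E_\theta|\Dl_{t-1}|^p+\frac C{t^2}E_\theta|\Dl_{t-1}|^{p-2}+\frac C{t^p}.
$$
By Young's inequality, the right-hand side is at most $(1-cp/t)E_\theta|\Dl_{t-1}|^p+Ct^{-1-p/2}$ for large $t$. Therefore $\|\Dl_t\|_p=O(t^{-c})$ for every $p$.

The increment of $ty_t$ is $\chi(\hat\theta_{t-1})w(\hat\theta_{t-1},X_t)$. By \eqref{w} its conditional mean is $O(|\Dl_{t-1}|^2)$. The increment of $t\Dl_t$ is $\Dl_{t-1}+\xi_t$. By \eqref{local} its conditional mean is
$$
O\big(|\Dl_{t-1}|^2+|y_{t-1}||\Dl_{t-1}|+1/t\big).
$$
This bound is also valid where $\chi<1$, since $|\Dl_{t-1}|$ is bounded away from zero there. Both increments are bounded in every $L^p$.

Burkholder's inequality now gives $\|y_t\|_p=O(t^{-1/2}+t^{-2c})$, and then the same bound for $\|\Dl_t\|_p$. Repeating this step finitely many times proves the first part of \eqref{mom}.

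It follows that the increments of $t(\Dl_t-\bar\sg_t)$ and $t(y_t-\bar w_t)$ are $O(t^{-1/2})$ in $L^p$, and that their conditional means are $O(1/t)$ in $L^p$. By Burkholder's inequality both sequences are $O(\log t)$ in $L^p$, which is the second part. $\diamondsuit$

\end{document}
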